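# On Monotone Linear Programming Equivalents and Two-Term Cuts for Two-Stage Semi-Continuous Programs: Strongly Exponential Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

A two-stage distributionally robust disjunctive program with binary first stage can be solved by replacing its second stage with a linear programming equivalent, or by convexifying one disjunction at a time. We show that both approaches can require size $2^{\Omega(p)}$ on explicit semi-continuous transportation problems with $O(p)$ variables and constraints and a single scenario. The first bound applies to every linear or disjunctive-normal-form equivalent with a nonnegative technology matrix. It allows arbitrary auxiliary variables and real coefficients, and holds even if the equivalent only detects zero recourse cost. The second bound applies to every sequence of cuts from two-term disjunctions implied by the variable domains, including lift-and-project and split cuts. Both bounds are optimal up to the constant in the exponent. The proofs also give a polynomial-time computable monotone function of $p$ variables whose monotone linear programs and monotone circuits have size $2^{\Omega(p)}$. To our knowledge, no superpolynomial bound was known for monotone linear programs with unrestricted coefficients, and the best explicit bound for monotone circuits was $2^{p^{1/2-o(1)}}$.

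*Keywords:* stochastic programming, disjunctive programming, semi-continuous program, extended formulations, cutting planes, monotone circuits

## 1. Introduction

Bansal and Mehrotra (2019) study two-stage distributionally robust disjunctive programs

$$\min\Big\{c^Tx+\max_{P\in\mathfrak P}\mathbb E_P[\mathcal Q_\omega(x)] : x\in X\subseteq\{0,1\}^p\Big\}.$$

Here $\mathfrak P$ is an ambiguity set, and $\mathcal Q_\omega(x)$ minimizes $g_\omega^Ty$ subject to $W_\omega y\ge r_\omega-T_\omega x$ and disjunctive constraints. In a two-stage distributionally robust semi-continuous program (TSDR-SCP), each disjunction confines one variable to a union of two intervals.

They give two algorithms. The first uses a linear programming equivalent of the second stage, and the second adds parametric lift-and-project cuts. Their equivalent for a general TSDR-SCP enumerates all combinations of intervals, whereas a special inflow set of Angulo et al. (2014) has a compact one. We ask whether the enumeration can be avoided in general.

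One scenario will suffice, so we drop $\omega$. The results hold for every ambiguity set on copies of that scenario.

**Definition 1.** Let $\mathcal Q\ge0$ be a recourse function. A *monotone representation* of $\mathcal Q$ is a finite family of linear programs

$$\min\{\hat g_h^T\hat y:\ \hat W_h\hat y\ge \hat r_h-\hat T_hx\},\qquad h\in H,$$

with real data and $\hat T_h\ge0$ entrywise, such that for every $x\in\{0,1\}^p$ the least of their values is at most $0$ exactly when $\mathcal Q(x)=0$. Its *size* is the total number of rows, including objectives.

The case $|H|=1$ is a linear program, and the general case is a program in disjunctive normal form. The sign condition says that a larger $x$ only adds resources. Exact equivalents with this sign pattern qualify, and so do approximations within any finite factor.

**Definition 2.** Consider a system of linear inequalities, and a disjunction of two linear inequalities that holds at every point obeying the binary and semi-continuity restrictions. A *two-term cut* is an inequality valid for the intersection of the system with each term. Once derived, it joins the system.

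Lift-and-project, Chvátal–Gomory and split cuts are two-term cuts, as are cuts from semi-continuity disjunctions. Our main results follow. Throughout, $\gamma>0$ is an absolute constant and $p$ ranges over an infinite set.

**Theorem 1.** *There are explicit TSDR-SCPs with relatively complete recourse, $p$ first-stage variables, $O(p)$ second-stage variables and constraints, and bounded integer data, for which every monotone representation of $\mathcal Q$ has size at least $2^{\gamma p}$. An exact monotone linear programming equivalent of size $O(p2^p)$ exists.*

**Theorem 2.** *One can add $O(p)$ binary variables and linear constraints to the first stage of these programs so that, with $c=0$, the optimal value is at least $1$ and the following holds. At least $2^{\gamma p}$ two-term cuts are needed to make the value of the linear relaxation of the extensive formulation positive.*

**Theorem 3.** *There is a polynomial-time computable monotone function $F:\{0,1\}^p\to\{0,1\}$ with two properties.*

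*(a) Every real system $\hat W\hat y\ge\hat r-\hat Tx$ with $\hat T\ge0$ that is feasible for binary $x$ exactly when $F(x)=1$ has at least $2^{\gamma p}$ rows.*

*(b) Every monotone circuit for $F$ has at least $2^{\gamma p}$ gates, even if arbitrary nondecreasing real gates of fan-in two are allowed.*

### 1.1 Motivation and earlier work

*1) Tight second-stage formulations.* Compact equivalents are known for several structured recourse problems (Bansal et al., 2018). Theorem 1 shows that for general semi-continuous recourse, no monotone construction improves on enumeration except in the constant of the exponent.

*2) Extension complexity.* Lower bounds for linear formulations include those of Fiorini et al. (2015), Rothvoss (2017), Kothari et al. (2017) and Göös et al. (2018). Exponential bounds for linear and semidefinite relaxations appear in Kothari and Lin (2026) and arXiv:2612.35578. Bounds of this type concern exact formulations or prescribed approximation guarantees. Definition 1 allows an arbitrarily small positive value wherever $\mathcal Q(x)>0$.

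*3) Monotone linear programs.* De Oliveira Oliveira and Pudlák (2019) and Hrubeš (2020) asked for an explicit superpolynomial bound in the model of Theorem 3(a). Part (2026) records the problem as open. Sheshadri (2026) proves stretched-exponential bounds when the bit length of the data is charged.

*4) Monotone circuits and cutting planes.* The largest explicit monotone circuit bound known to us is $2^{p^{1/2-o(1)}}$ (Cavalar et al., 2020), and Cavalar et al. (2025) list $2^{\Omega(p)}$ as open. Pitassi and Robere (2017) reached $2^{\Omega(p)}$ for monotone formulas and span programs. The cutting plane bounds of Pudlák (1997), Dash (2005) and Garg et al. (2020) have the form $2^{p^\kappa}$ with $\kappa<1$.

**Remark 1.** A Boolean circuit deciding whether $\mathcal Q(x)=0$ can be encoded by a linear program of comparable size whose technology matrix has mixed signs. Removing the sign condition from Theorem 1 would therefore prove a general circuit lower bound (cf. Hrubeš, 2020). We do not claim this. Our constant $\gamma$ is very small.

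### 1.2 An illustrative example

**Example 1.** Facility $j$ can serve a set $U_j$ of customers, each with unit demand. It can operate only if $x_j=1$, and it has a minimum throughput. Unmet demand is penalized:

$$\begin{aligned}
\mathcal Q(x)=\min\ &\sum_\kappa y^0_\kappa\\
\text{s.t. }&y^0_\kappa+\sum_{j:\kappa\in U_j}y_{j\kappa}=1,\quad y^0_\kappa\ge0,\quad 0\le y_{j\kappa}\le x_j,\\
&y_j=\sum_{\kappa\in U_j}y_{j\kappa},\quad 0\le y_j\le |U_j|,\quad (y_j\le0)\vee(y_j\ge|U_j|).
\end{aligned}\tag{1}$$

A facility in use serves all its customers completely. Hence $\mathcal Q(x)$ is a nonnegative integer, and it is zero exactly when some open facilities partition the customers.

For the sets $\{1,2\},\{2,3\},\{1,3\}$ we have $\mathcal Q(1,1,1)=1$, while the linear relaxation has value $0$. The parity cut $\sum_\kappa y_\kappa^0\ge1$ repairs this. Our hard instances of (1) contain exponentially many parity obstructions. □

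### 1.3 Organization of this paper

Section 2 recalls parity systems and fixes notation. Section 3 proves lower bounds for two kinds of certificate, one for each algorithm. Section 4 deduces Theorems 1–3, and Section 5 concludes.

## 2. Necessary Background on Parity Systems

### 2.1 A locally consistent system

Let $G=(V,E)$ range over an explicit family of 3-regular expanders (Hoory et al., 2006), with $E=[n]=\{1,\dots,n\}$. Thus there is a constant $h_0>0$ such that the edge boundary satisfies $|\delta(I)|\ge h_0|I|$ whenever $I\subseteq V$ and $|I|\le|V|/2$.

Fix signs $\varepsilon_v$ with $\prod_v\varepsilon_v=-1$. Write $z^J=\prod_{i\in J}z_i$ and $\varepsilon_I=\prod_{v\in I}\varepsilon_v$. A vector $z\in\{\pm1\}^n$ *violates* $v$ if $z^{\delta(v)}=-\varepsilon_v$. Multiplying over all vertices shows that every $z$ violates some vertex.

We regard $\sigma\in\{0,\pm1\}^n$ as a partial assignment and write $|\sigma|$ for the size of its support. Put

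$$d=\lfloor h_0|V|/4\rfloor,\qquad D(z)=\sum_{I\subseteq V,\ |I|\le|V|/4}\varepsilon_I\,z^{\delta(I)}.$$

Then $D(0)=1$ and $|D|\le2^n$ on $[-1,1]^n$. The next lemma is standard (Grigoriev, 2001).

**Lemma 1.** *If $|\sigma|\le d$, then either $D(\sigma)\ge1$ or $D(\sigma)=0$. Call $\sigma$* consistent *in the first case and* inconsistent *in the second. An assignment that violates a vertex is inconsistent. Every extension of size at most $d$ of an inconsistent assignment is inconsistent.*

*Proof.* The sets $I$ with $|I|\le|V|/4$ and $\delta(I)\subseteq\operatorname{supp}\sigma$ form a group under symmetric difference. Indeed, the symmetric difference of two of them has size at most $|V|/2$ and boundary at most $d$, so its size is at most $|V|/4$.

The value $D(\sigma)$ is the sum over this group of the character $I\mapsto\varepsilon_I\sigma^{\delta(I)}$. It equals the order of the group if the character is trivial, and zero otherwise. A violated vertex makes the character nontrivial, and extending $\sigma$ keeps it nontrivial. □

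### 2.2 Pointers and tables

For a constant $b$ chosen below, let $M=2^{125b}$ and $\mathcal A=\mathbb F_2^b\setminus\{0\}$.

- A *table* is $\xi=(\xi_1,\dots,\xi_n)$, where $\xi_i:[M]\to\mathbb F_2^b$. The elements of $[M]$ are *cells*, and $\Xi$ is the set of tables.
- A *pointer* is $\pi=(e,a)\in[M]^n\times\mathcal A^n$.

A pointer and a table determine $z=z(\pi,\xi)\in\{\pm1\}^n$ by

$$z_i=\chi_{e_i,a_i}(\xi_i),\qquad\text{where }\chi_{q,w}(\xi_i)=(-1)^{\langle w,\xi_i(q)\rangle}.$$

Unless indicated otherwise, $\mathbb E$ and $\mu$ denote uniform expectation and probability, and $\|g\|=(\mathbb Eg^2)^{1/2}$. A *density* is a nonnegative function of mean one. The characters $\chi_{q,w}$ with $w\in\mathcal A$ are orthonormal and have mean zero. Characters of different cells are independent.

Set $N=2^{bd/100}$, and let $C_0$ be the absolute constant in (5) below. Fix $b$ so that $2^{bh_0/1200}\ge\max\{2^{10},C_0b^{50}\}$. For large $n$ we have $d\ge\max\{6,h_0n/12\}$, and therefore

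$$N\ge2^{10n},\qquad N\ge(C_0b^{50})^n,\qquad|\mathcal A|^{-d/2}\le N^{-25}.\tag{2}$$

We use the minimax theorem and the following theorem of Kakutani (1941). A correspondence from a nonempty compact convex subset of Euclidean space to itself has a fixed point if it has nonempty convex values and a closed graph.

## 3. Lower Bounds for Exact Certificates

We first show that every set of tables can be described, apart from a small error, by labels from one short list. The list does not depend on the pointer. This lets us rescale all terms of a certificate before choosing the pointer, which removes any dependence on the magnitudes of the coefficients. A linear functional built from $D$ then gives a contradiction.

Several ingredients have precedents. Composing a hard system with a gadget goes back to Raz and McKenzie (1999), and Lemma 2 constructs cover-free families (Erdős et al., 1985). Our densities resemble the block sources of Chor and Goldreich (1988), and the rescaling is inspired by Forster (2002).

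### 3.1 Labels for sets of tables

**Lemma 2.** *There is a finite list $S_1,S_2,\dots\subseteq[M]$ such that, for all $B\subseteq[M]$ and $q\in[M]\setminus B$, some $k\le5500\,b(|B|+1)^2$ satisfies $q\in S_k$ and $S_k\cap B=\emptyset$.*

*Proof.* For $K=1,2,4,\dots,M$, draw $8K^2\log_2M$ random sets, including each cell independently with probability $1/(2K)$. For a pair $(q,B)$ with $|B|<K$, each set works with probability at least $1/(4K)$. There are at most $M^K$ such pairs, so with positive probability all of them are served.

List successful choices in increasing order of $K$. For a given $B$, use the least $K>|B|$. The index is at most $11K^2\log_2M\le5500\,b(|B|+1)^2$. □

Let $k(q,B)$ be the least such index. A *local label* is one of two kinds:

- a *free* label $k$, of cost $4k^2$;
- a *fixed* label $(k,\eta)$ with $\eta\in\mathbb F_2^b$, of cost $2^{b+2}k^2$.

The reciprocals of all these costs sum to less than one. A *label* $\lambda$ is a sequence of $n$ local labels, with entries $k_i$ or $(k_i,\eta_i)$. Its cost is the product of their costs, and $J(\lambda)$ is its set of fixed coordinates. Let $\Lambda$ be the set of labels of cost at most $N$. Then

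$$|\Lambda|\le N,\qquad 2^{(b+2)|J(\lambda)|}\le N,\qquad|J(\lambda)|\le d/100\qquad(\lambda\in\Lambda).\tag{3}$$

We say that $\lambda$ *covers* $e\in[M]^n$ if $e_i\in S_{k_i}$ for all $i$. In that case let

$$C(\lambda,e)=\{\xi:\ \xi_i(e_i)=\eta_i\text{ for all }i\in J(\lambda)\}.$$

**Definition 3.** A density $f$ on $\Xi$ is a *$\lambda$-density* if the following holds for every $i$, every prefix $\xi_{<i}$ of positive probability under $f$, and every cell $q\in S_{k_i}$:

$$\begin{aligned}
&\big|\mathbb E_f[\chi_{q,w}(\xi_i)\mid\xi_{<i}]\big|\le\tfrac12\ \text{ for all }w\in\mathcal A&&\text{if }i\notin J(\lambda),\\
&\Pr\nolimits_f[\xi_i(q)=\eta_i\mid\xi_{<i}]\ge2^{-b-1}&&\text{if }i\in J(\lambda).
\end{aligned}$$

After multiplication by the probability of the prefix, these conditions are linear in $f$. So the $\lambda$-densities form a polytope $\mathcal F_\lambda$, which contains the constant $1$.

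Suppose that $\lambda\in\Lambda$ covers $e$ and that $f\in\mathcal F_\lambda$. Draw $\xi_1,\dots,\xi_n$ in order from the conditional laws of $f$. At each $i\in J(\lambda)$, condition additionally on $\xi_i(e_i)=\eta_i$. Call the resulting density $f^e$. It is supported on $C(\lambda,e)$ and retains the bias bounds at free coordinates. By (3), $f^e\le Nf$.

**Lemma 3.** *For every $\mathcal T\subseteq\Xi$ there are sets $\mathrm{Err}(\mathcal T,e)\subseteq\mathcal T$, for $e\in[M]^n$, such that $\mathbb E_e\,\mu(\mathrm{Err}(\mathcal T,e))\le N^{-11}$ and the following holds. Each $\xi\in\mathcal T\setminus\mathrm{Err}(\mathcal T,e)$ lies in $C(\lambda,e)$ for some $\lambda\in\Lambda$ that covers $e$ and for which $\mathcal T$ supports a $\lambda$-density.*

*Proof. Step 1: exceptional cells.* Let $g\ge0$ be a function of one coordinate $\xi_i$. Define

$$\begin{aligned}
B(g)&=\{q:\ |\mathbb E[g\chi_{q,w}]|>\tfrac12\mathbb Eg\text{ for some }w\in\mathcal A\},\\
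B_\eta(g)&=\{q:\ \mathbb E[g\,\mathbf 1(\xi_i(q)=\eta)]<2^{-b-1}\mathbb Eg\}.
\end{aligned}$$

We claim that

$$\exp\big(|B(g)|/16\big)\,\mathbb Eg\le\|g\|,\qquad\exp\big(2^{-b}|B_\eta(g)|/16\big)\,\mathbb Eg\le\|g\|.\tag{4}$$

We may assume $\mathbb Eg=1$. For any function $\psi$, the Jensen and Cauchy–Schwarz inequalities give

$$\exp(\mathbb E[g\psi]/4)\le\|g\|\,\big(\mathbb E\exp(\psi/2)\big)^{1/2}.$$

For the first bound, choose in each cell of $B(g)$ a signed character whose mean under $g$ exceeds $1/2$, and let $\psi$ be their sum. The left side is at least $\exp(|B(g)|/8)$. By independence, the last factor is at most $\exp(|B(g)|/16)$.

For the second bound, take $\psi=-\sum_{q\in B_\eta(g)}\mathbf 1(\xi_i(q)=\eta)$ and put $t=2^{-b}|B_\eta(g)|$. The left side is at least $\exp(-t/8)$. Since $1-\exp(-1/2)\ge3/8$, the last factor is at most $\exp(-3t/16)$. This proves (4).

*Step 2: labelling one coordinate.* Given $g$ and a cell $q$, label the values of $\xi_i$ as follows.

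- If $q\notin B(g)$, all values receive the free label $k(q,B(g))$.
- If $q\in B(g)$, put $g_\eta=g\,\mathbf 1(\xi_i(q)=\eta)$. The values with $\xi_i(q)=\eta$ receive the fixed label $(k(q,B_\eta(g_\eta)),\eta)$. This is well defined because $q\notin B_\eta(g_\eta)$.

We claim that for an absolute constant $C_0$,

$$\mathbb E_q\sum_\ell\operatorname{cost}(\ell)^{25}\big(\mathbb E[g\,\mathbf 1(\text{label}=\ell)]\big)^2\le C_0b^{50}\|g\|^2.\tag{5}$$

Below, $C$ denotes varying absolute constants. By Lemma 2 and (4), a cell $q\notin B(g)$ contributes at most

$$Cb^{50}(|B(g)|+1)^{100}(\mathbb Eg)^2\le Cb^{50}\|g\|^2.$$

For $q\in B(g)$, (4) gives $(|B_\eta(g_\eta)|+1)^{100}\,\mathbb Eg_\eta\le C2^{100b}\|g\|$. Such a cell therefore contributes at most

$$Cb^{50}2^{125b}\|g\|\sum_\eta\mathbb Eg_\eta=Cb^{50}M\|g\|\,\mathbb Eg.$$

These cells have probability $|B(g)|/M$, and $|B(g)|\,\mathbb Eg\le16\|g\|$ by (4). This proves (5).

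*Step 3: labelling all coordinates.* Process $i=n,n-1,\dots,1$, starting from $g_\emptyset=\mathbf 1_{\mathcal T}$. At stage $i$ we have a function $g_{\lambda_{>i}}(\xi_{\le i})$ for each sequence $\lambda_{>i}$ of local labels. For each prefix $\xi_{<i}$, apply Step 2 to $g_{\lambda_{>i}}(\xi_{<i},\cdot)$ with the cell $e_i$, and set

$$g_{\lambda_{\ge i}}(\xi_{<i})=\mathbb E_{\xi_i}\big[g_{\lambda_{>i}}(\xi_{\le i})\,\mathbf 1(\text{label}=\lambda_i)\big].$$

Each table in $\mathcal T$ receives $\lambda_n,\dots,\lambda_1$ in turn. This partitions $\mathcal T$ into sets $\mathcal T_\lambda$ with $\mu(\mathcal T_\lambda)=g_\lambda$.

Suppose that $\mathcal T_\lambda\ne\emptyset$. Then $\lambda$ covers $e$ and $\mathcal T_\lambda\subseteq C(\lambda,e)$. For a given $\lambda$, the condition imposed at stage $i$ involves only $\xi_{\le i}$. Under the uniform law on $\mathcal T_\lambda$, the conditional law of $\xi_i$ given $\xi_{<i}$ is therefore proportional to the function $g$ of Step 2 if $\lambda_i$ is free, and to $g_{\eta_i}$ if it is fixed. The set $S_{k_i}$ avoids the corresponding exceptional cells. Hence this uniform law is a $\lambda$-density.

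The function $g_{\lambda_{>i}}$ depends on $e$ only through $e_{>i}$. We may thus apply (5) successively to obtain

$$\mathbb E_e\sum_\lambda\operatorname{cost}(\lambda)^{25}\mu(\mathcal T_\lambda)^2\le(C_0b^{50})^n\le N.$$

Let $\mathrm{Err}(\mathcal T,e)$ be the union of the sets $\mathcal T_\lambda$ with $\lambda\notin\Lambda$. Since $\sum_{\lambda\notin\Lambda}\operatorname{cost}(\lambda)^{-25}\le N^{-24}$, Cauchy–Schwarz bounds its expected measure by $N^{1/2}N^{-12}$. □

### 3.2 A linear functional

Fix $e$. For $a\in\mathcal A^n$ and a function $g$ on $\Xi$, define

$$L_a(g)=\mathbb E_\xi\big[g(\xi)\,D(z((e,a),\xi))\big].$$

Then $L_a(1)=1$ and $|L_a(g)|\le2^n\,\mathbb E|g|$.

If $\lambda\in\Lambda$ covers $e$, then the restriction of $z$ to $J(\lambda)$ is constant on $C(\lambda,e)$. Denote this partial assignment by $\sigma(\lambda,a)$. We call $\lambda$ *consistent for $a$* if $\sigma(\lambda,a)$ is consistent.

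For $g\ge0$ and $\sigma\in\{0,\pm1\}^n$, we define a number $c_\sigma(g)\ge0$, depending on $a$, by eliminating $\xi_n,\dots,\xi_1$ in turn. Given the current nonnegative function $g$ of $\xi_{\le i}$, put $g_0=\mathbb E_{\xi_i}g$ and $g_1=\mathbb E_{\xi_i}[gz_i]$. Replace $g$ by

$$g_0-|g_1|\quad\text{if }\sigma_i=0,\qquad\qquad\max\{\sigma_ig_1,0\}\quad\text{if }\sigma_i=\pm1.$$

Each step uses the identity $g_0\varphi_0+g_1\varphi_1=(g_0-|g_1|)\varphi_0+|g_1|(\varphi_0+\operatorname{sign}(g_1)\varphi_1)$. Consequently, for every multilinear polynomial $\varphi$,

$$\mathbb E[g\,\varphi(z)]=\sum_\sigma c_\sigma(g)\,\varphi(\sigma).\tag{6}$$

Put $\Delta_a(g)=2^n\sum_{|\sigma|>d}c_\sigma(g)$.

Part (i) below is a junta approximation in the tradition of Göös et al. (2016) and Kothari et al. (2017). Related estimates may occur in the recent work cited in Section 1.1, and we claim no priority for it.

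**Lemma 4.** *Let $g\ge0$.*

*(i) We have $\mathbb E_a\Delta_a(g)\le N^{-24}\|g\|$.*

*Suppose in addition that $\lambda\in\Lambda$ covers $e$ and that $g$ is supported on $C(\lambda,e)$.*

*(ii) If $\lambda$ is inconsistent for $a$, then $|L_a(g)|\le\Delta_a(g)$.*

*(iii) If $\lambda$ is consistent for $a$, and $g\ge tf^e$ with $f\in\mathcal F_\lambda$ and $t>0$, then $c_{\sigma(\lambda,a)}(g)\ge t2^{-n}$ and $L_a(g)\ge t2^{-n}-\Delta_a(g)$.*

*Proof.* (i) In one elimination step, give the outcomes $\sigma_i=\pm1$ weight $|\mathcal A|$ and the outcome $\sigma_i=0$ weight one. The weighted sum of their squares is at most $g_0^2+|\mathcal A|g_1^2$. By Bessel's inequality, its average over $a_i$ is at most $\mathbb E_{\xi_i}g^2$. The current function depends on $a$ only through $a_{>i}$, so iteration gives

$$\mathbb E_a\sum_\sigma|\mathcal A|^{|\sigma|}c_\sigma(g)^2\le\|g\|^2.$$

By Cauchy–Schwarz and (2), $\mathbb E_a\Delta_a(g)\le2^n3^{n/2}|\mathcal A|^{-d/2}\|g\|\le N^{-24}\|g\|$.

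(ii) Write $\bar\sigma=\sigma(\lambda,a)$. For $i\in J(\lambda)$, apply (6) to $\varphi=1-\bar\sigma_iz_i$. It shows that $c_\sigma(g)=0$ unless $\sigma$ extends $\bar\sigma$. Now apply (6) to $D$ and use Lemma 1.

(iii) Follow the elimination for $\bar\sigma$. At a fixed coordinate it returns $g_0$. At a free coordinate it returns $2\min_\pm\mathbb E_{\xi_i}[g\,\mathbf 1(z_i=\pm1)]$. Both operations are monotone and positively homogeneous. Applied to the marginal of $f^e$ on $\xi_{\le i}$, each returns at least half of the marginal on $\xi_{<i}$. Backward induction gives $c_{\bar\sigma}(g)\ge t2^{-n}$. The bound on $L_a(g)$ follows from (6) and Lemma 1. □

The next lemma handles signed terms of arbitrary magnitude. It adapts the rank method of Razborov (1990) and Pitassi and Robere (2017).

**Lemma 5.** *Let $\alpha_1,\dots,\alpha_K$ be real functions on $\mathcal A^n$, with $K\le2N$, and let $|R(a,\xi)|\le2$. Suppose that for each $\xi$, the function $R(\cdot,\xi)$ is a linear combination of functions*

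$$a\mapsto\alpha_j(a)\,\mathbf 1\big(z((e,a),\xi)\text{ extends }\sigma\big)$$

*with $\sigma$ inconsistent and $|\sigma|\le d/2$. Then $|\mathbb E_aL_a(R(a,\cdot))|\le N^{-10}$.*

*Proof.* For such a $\sigma$, let $P(z)=\mathbf 1(z\text{ extends }\sigma)D(z)$ on $\{\pm1\}^n$. If $|I|\le d/2$, then $\mathbb E_z[P(z)z^I]$ is a linear combination of values $D(\sigma')$, where $\sigma'$ extends $\sigma$ and $|\sigma'|\le d$. All these values vanish. Hence $P(z)z^{[n]}$ is a combination of monomials of degree less than $n-d/2$.

Let $\mathcal V$ be the span of the products $\alpha_j\psi$, where $\psi$ is any function of fewer than $n-d/2$ coordinates of $a$. This space does not depend on $\xi$. By (2),

$$\dim\mathcal V\le2N\,2^n|\mathcal A|^{n-d/2}\le N^{-23}|\mathcal A|^n.$$

For fixed $\xi$, regard $Z_\xi=z^{[n]}$ and $Y_\xi=R(\cdot,\xi)D(z)Z_\xi$ as functions of $a$. We have shown that $Y_\xi\in\mathcal V$, and clearly $|Y_\xi|\le2^{n+1}$.

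Use the inner product given by $\mathbb E_a$, and let $\Pi$ be the orthogonal projection onto $\mathcal V$. Since $\mathbb E_\xi[Z_\xi(a)Z_\xi(a')]=\mathbf 1(a=a')$, we have $\mathbb E_\xi\|\Pi Z_\xi\|^2=\dim\mathcal V/|\mathcal A|^n$. Therefore

$$|\mathbb E_aL_a(R(a,\cdot))|=|\mathbb E_\xi\langle Y_\xi,\Pi Z_\xi\rangle|\le2^{n+1}N^{-23/2}\le N^{-10}.\qquad\square$$

### 3.3 Certificates arising from linear programming equivalents

**Theorem 4.** *Suppose that for all pointers $\pi$ and tables $\xi$,*

$$1+\sum_{r=1}^{s}\alpha_r(\pi)\beta_r(\xi)=\sum_{j=1}^{s'}\alpha'_j(\pi)\beta'_j(\xi),\tag{7}$$

*where $\alpha_r,\beta_r\ge0$. Suppose also that each $j$ has a vertex $v_j$ such that $\alpha'_j(\pi)\beta'_j(\xi)\ne0$ only if $z(\pi,\xi)$ violates $v_j$. Then $\max\{s,s'\}>N$.*

*Proof.* Assume that $s,s'\le N$.

*Step 1: rescaling.* For $u\in[0,1]^\Xi$, $r\le s$ and $\lambda\in\Lambda$, define

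$$\theta_{r\lambda}(u)=\max_{f\in\mathcal F_\lambda}\ \min_{\xi\in\operatorname{supp}f}u(\xi)\beta_r(\xi).$$

There are finitely many possible supports, so this function is continuous. Consider the correspondence that sends $(u,(f_{r\lambda}))\in[0,1]^\Xi\times\prod_{r,\lambda}\mathcal F_\lambda$ to all $(u',(f'_{r\lambda}))$ in the same set such that

- $u'$ maximizes $\mathbb E[u'(N^3-\sum_{r,\lambda}f_{r\lambda})]$, and
- each $f'_{r\lambda}$ is supported on $\{u\beta_r\ge\theta_{r\lambda}(u)\}$.

Its values are nonempty and convex. Its graph is closed, because a table in the support of a limit density is eventually in the supports of the approximating densities. Take a fixed point, and write $\theta_{r\lambda}=\theta_{r\lambda}(u)$.

Then $u=1$ wherever $\sum f_{r\lambda}<N^3$, and $u=0$ wherever $\sum f_{r\lambda}>N^3$. The sum has mean at most $N^2$, so $\mu(u<1)\le1/N$. If $\theta_{r\lambda}>0$, then $u>0$ on the support of $f_{r\lambda}$, and hence $f_{r\lambda}\le N^3$.

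*Step 2: choosing the cells.* Let $\Theta_r=\{0\}\cup\{\theta_{r\lambda}:\lambda\in\Lambda\}$. There are at most $N^3$ sets $\{u\beta_r>\theta\}$ with $\theta\in\Theta_r$, and none of them depends on $e$. By Lemma 3 we can fix $e$ so that the union $\mathcal E$ of their error sets has $\mu(\mathcal E)\le N^{-8}$.

Suppose that $\xi\notin\mathcal E$ and $u(\xi)\beta_r(\xi)>0$. Let $\theta$ be the largest element of $\Theta_r$ below this value. Lemma 3 gives a label $\lambda=\lambda_r(\xi)\in\Lambda$ covering $e$, with $\xi\in C(\lambda,e)$, such that $\{u\beta_r>\theta\}$ supports a $\lambda$-density. Thus $\theta_{r\lambda}>\theta$, and the choice of $\theta$ implies

$$\theta_{r\lambda}\ge u(\xi)\beta_r(\xi).\tag{8}$$

*Step 3: an exact decomposition.* From now on, consider only pairs $(r,\lambda)$ with $\lambda\in\Lambda$ covering $e$ and $\theta_{r\lambda}>0$. Put $\phi_{r\lambda}=N^{-5}f^e_{r\lambda}$. It is at most $1/N$ and is supported where $u\beta_r\ge\theta_{r\lambda}$. Since $|\Lambda|\le N$, the remainder

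$$\rho_r=u\beta_r-\sum_\lambda\theta_{r\lambda}\phi_{r\lambda}$$

lies between $0$ and $u\beta_r$. Define

$$g^+_{r\lambda}=\phi_{r\lambda}+\mathbf 1(\lambda_r(\xi)=\lambda)\frac{\rho_r}{\theta_{r\lambda}},\qquad g_{r\lambda}=g^+_{r\lambda}\mathbf 1_{\Xi\setminus\mathcal E},\qquad\hat u=u\,\mathbf 1_{\Xi\setminus\mathcal E},$$

where the indicator is zero if $\lambda_r(\xi)$ is undefined. By (8), both $g^+_{r\lambda}$ and $g_{r\lambda}$ take values in $[0,2]$. They are supported on $C(\lambda,e)$, and

$$\hat u\beta_r=\sum_\lambda\theta_{r\lambda}g_{r\lambda}.\tag{9}$$

Call $a$ *good* if $\sum_{r,\lambda}\Delta_a(g^+_{r\lambda})\le N^{-8}$. By Lemma 4(i) and Markov's inequality, all but a fraction $2N^{-14}$ of the vectors $a$ are good. If $a$ is good and $\lambda$ is consistent for $a$, Lemma 4(iii) gives

$$L_a(g_{r\lambda})\ge L_a(g^+_{r\lambda})-2^nN^{-9}\ge2^{-n}N^{-5}-N^{-8}-2^nN^{-9}\ge N^{-6}.\tag{10}$$

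Also, $L_a(\hat u)\ge1-2^{n+1}/N\ge N^{-6}$ for every $a$.

*Step 4: the contradiction.* Let $\sum'$ denote summation over the pairs $(r,\lambda)$ with $\lambda$ consistent for $a$. Define

$$\nu(a)=1+\sum\nolimits'\alpha_r(e,a)\theta_{r\lambda},\qquad R(a,\xi)=\frac{\hat u(\xi)+\sum'\alpha_r(e,a)\theta_{r\lambda}g_{r\lambda}(\xi)}{\nu(a)}.$$

Each $R(a,\cdot)$ is a convex combination of $\hat u$ and of functions $g_{r\lambda}$ with consistent labels. Thus $0\le R\le2$, and $L_a(R(a,\cdot))\ge N^{-6}$ for good $a$. It follows that

$$\mathbb E_aL_a(R(a,\cdot))\ge(1-2N^{-14})N^{-6}-2N^{-14}2^{n+1}>N^{-7}.\tag{11}$$

On the other hand, multiplying (7) by $\hat u$ and using (9) gives

$$\nu R=\hat u\sum_j\alpha'_j\beta'_j-\sum_{r,\lambda}\alpha_r\theta_{r\lambda}g_{r\lambda}\,\mathbf 1(\lambda\text{ is inconsistent for }a).$$

Fix $\xi$. The $j$-th term of the first sum is unchanged when multiplied by $\mathbf 1(z\text{ violates }v_j)$. This indicator is a sum of indicators $\mathbf 1(z\text{ extends }\sigma)$ over inconsistent $\sigma$ with support $\delta(v_j)$.

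If $g_{r\lambda}(\xi)\ne0$, then $\xi\in C(\lambda,e)$. The indicator in the second sum is then the analogous sum over inconsistent $\sigma$ with support $J(\lambda)$.

Lemma 5 therefore applies with the functions $\alpha_r/\nu$ and $\alpha'_j/\nu$. It contradicts (11). □

### 3.4 Certificates arising from sequential convexification

A *triangle* is a set $\{(\pi,\xi):\alpha(\pi)<\beta(\xi)\}$, where $\alpha$ and $\beta$ are real functions. The following model is that of Garg et al. (2020).

**Theorem 5.** *Let $\nabla_1,\dots,\nabla_s$ be triangles, with $\nabla_s$ containing all pairs $(\pi,\xi)$. Suppose that each $\nabla_k$ satisfies one of these conditions:*

*(A) there is a vertex that $z(\pi,\xi)$ violates throughout $\nabla_k$;*

*(B) $\nabla_k\subseteq\nabla_i\cup\nabla_j$ for some $i,j<k$.*

*Then $s>N$.*

*Proof.* Assume that $s\le N$, and write $\nabla_k=\{\alpha_k(\pi)<\beta_k(\xi)\}$.

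*Step 1: thresholds.* We construct sets $\Xi=\Xi_0\supseteq\Xi_1\supseteq\dots\supseteq\Xi_s$. For $\lambda\in\Lambda$, let $\theta_{k\lambda}$ be the maximum of $\min_{\operatorname{supp}f}\beta_k$ over the $\lambda$-densities $f\le N^3$ supported on $\Xi_{k-1}$. Let $f_{k\lambda}$ attain it. If there is no such density, put $\theta_{k\lambda}=-\infty$.

Every $\lambda$-density supported on $\Xi_{k-1}\cap\{\beta_k>\theta_{k\lambda}\}$ exceeds $N^3$ somewhere. If such densities exist, the minimax theorem gives a density $\psi$ with $\mathbb E[\psi f]>N^3$ for all of them. Delete the set $\{\psi>N^3\}$, which has measure at most $N^{-3}$. None of these densities is supported on what remains.

Doing this for all $\lambda$ defines $\Xi_k$. Thus $\Xi_k\cap\{\beta_k>\theta_{k\lambda}\}$ supports no $\lambda$-density, and $\mu(\Xi\setminus\Xi_s)\le1/N$.

*Step 2: choosing the pointer.* Apply Lemma 3 to the sets $\Xi_k\cap\{\beta_k>\theta\}$ with $\theta\in\{-\infty\}\cup\{\theta_{k\lambda}:\lambda\in\Lambda\}$. Fix $e$ so that the union $\mathcal E$ of their error sets has measure at most $N^{-8}$.

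For $\xi\in\Xi_k\setminus\mathcal E$, use the largest such $\theta$ below $\beta_k(\xi)$. Lemma 3 gives a label $\lambda=\lambda_k(\xi)\in\Lambda$ covering $e$, with $\xi\in C(\lambda,e)$. Step 1 forces $\theta_{k\lambda}>\theta$, and hence

$$\theta_{k\lambda}\ge\beta_k(\xi).\tag{12}$$

Consider the following functions, for labels in $\Lambda$ that cover $e$:

- the densities $f^e_{k\lambda}$;
- for $k$ of type (B), their restrictions to the classes $\{\xi\notin\mathcal E:\lambda_i(\xi)=\lambda',\ \lambda_j(\xi)=\lambda''\}$;
- the indicators of the classes $\{\xi\in\Xi_s\setminus\mathcal E:\lambda_s(\xi)=\lambda\}$.

There are at most $3N^4$ of them, and each is bounded by $N^4$. By Lemma 4(i), we can fix $a$ so that their values $\Delta_a$ sum to at most $N^{-15}$. Put $\pi=(e,a)$.

*Step 3: induction.* Call $k$ *live* if $\theta_{k\lambda}>\alpha_k(\pi)$ for some $\lambda\in\Lambda$ that covers $e$ and is consistent for $a$. By (12):

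$(*)$ If $k$ is not live, $\xi\in\Xi_k\setminus\mathcal E$ and $(\pi,\xi)\in\nabla_k$, then $\lambda_k(\xi)$ is inconsistent for $a$.

Suppose that $k$ is the first live index, with witness $\lambda$. Put $f=f^e_{k\lambda}$ and $\bar\sigma=\sigma(\lambda,a)$. Every $\xi\in\operatorname{supp}f$ lies in $\Xi_{k-1}$ and satisfies $(\pi,\xi)\in\nabla_k$. Lemma 4(iii) gives $c_{\bar\sigma}(f)>0$ and $L_a(f)\ge2^{-n}-N^{-15}$.

In case (A), with vertex $v$, apply (6) to $\varphi=1+\varepsilon_vz^{\delta(v)}$. The left side is zero. On the right, all terms are nonnegative, and the term of $\bar\sigma$ is positive because $\bar\sigma$ does not violate $v$. This is impossible.

In case (B), $(*)$ shows that each class meeting $\operatorname{supp}f$ has at least one inconsistent label. Lemma 4(ii) gives $L_a(f)\le N^{-15}+2^nN^4\mu(\mathcal E)$. By (2), this contradicts the lower bound on $L_a(f)$.

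So no index is live. By $(*)$, every label $\lambda_s(\xi)$ is inconsistent for $a$. Lemma 4(ii) now gives

$$1=L_a(1)\le N^{-15}+2^n(N^{-1}+N^{-8})<1,$$

a contradiction. □

## 4. Two-stage distributionally robust semi-continuous programs

**Example 1 (continued).** Let $\Sigma=[M]\times\mathcal A$ and $m=|\Sigma|$, which is a constant. We identify pointers with elements of $\Sigma^E$. Orient the edges of $G$ arbitrarily.

The customers are the vertices $v\in V$ and the pairs $(i,\rho)\in E\times\Sigma$. The facilities are the pairs $j=(v,\tau)$ with $\tau\in\Sigma^{\delta(v)}$, so $p=m^3|V|$. Facility $(v,\tau)$ serves

- the customer $v$;
- the customer $(i,\tau_i)$, for each edge $i$ leaving $v$;
- all customers $(i,\rho)$ with $\rho\ne\tau_i$, for each edge $i$ entering $v$.

A partition of the customers uses exactly one facility at each vertex. The customers of edge $i$ are partitioned exactly when the facilities at its two ends agree on $\tau_i$. Hence $\mathcal Q(x)=0$ if and only if there is a pointer $\pi$ for which all the facilities $(v,\pi|_{\delta(v)})$ are open.

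Let $x^\pi$ open exactly these facilities. For a table $\xi$, let $x^\xi$ open $(v,\tau)$ exactly when the three signs selected from $\xi$ by $\tau$ do not violate $v$. Since every $z$ violates some vertex,

$$\mathcal Q(x^\pi)=0,\qquad\mathcal Q(x^\xi)\ge1.$$

Moreover, for $j=(v,\tau)$,

$$x^\pi_j(1-x^\xi_j)\ne0\quad\Longrightarrow\quad z(\pi,\xi)\text{ violates }v.\tag{13}$$

Take $\gamma=m^{-3}$. Then $2^{\gamma p}=2^{2n/3}$, while $N\ge2^{10n}$. □

### 4.1 Linear programming equivalents

*Proof of Theorem 1.* The instance has the stated size and bounded integer data. Taking $y^0=\mathbf 1$ shows that recourse is relatively complete.

Consider a monotone representation of size $S$. Include $-\hat g_h^T\hat y\ge0$ among the rows of system $h$. For each $\pi$, choose a system $h(\pi)$ that is feasible at $x^\pi$. Choose a solution of it, and let $\alpha^\pi\ge0$ be its vector of slacks.

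Every system $h$ is infeasible at $x^\xi$. Farkas' lemma gives $\beta^{h,\xi}\ge0$ with

$$(\beta^{h,\xi})^T\hat W_h=0,\qquad(\beta^{h,\xi})^T(\hat r_h-\hat T_hx^\xi)=1.$$

Put $\psi^{h,\xi}=\hat T_h^T\beta^{h,\xi}\ge0$. For $h=h(\pi)$ we have $(\beta^{h,\xi})^T\alpha^\pi=(\psi^{h,\xi})^T(x^\pi-x^\xi)-1$. Equivalently,

$$1+(\beta^{h,\xi})^T\alpha^\pi+\sum_j\psi^{h,\xi}_jx^\xi_j(1-x^\pi_j)=\sum_j\psi^{h,\xi}_j(1-x^\xi_j)x^\pi_j.$$

Multiply by $\mathbf 1(h(\pi)=h)$ and sum over $h$. By (13), the result is an identity of the kind in Theorem 4, with $s,s'\le(p+1)S$. Hence $S>N/(p+1)\ge2^{\gamma p}$ for large $n$.

For the upper bound, omit the rows $y_{j\kappa}\le x_j$ from (1) and expand the $p$ disjunctions. This gives $2^p$ polytopes, each with $O(p)$ rows. The formulation of Balas (1998) describes the convex hull of their union with $O(p2^p)$ rows. Now restore the omitted rows. At binary $x$ they select a face of this hull, so the resulting linear program has value $\mathcal Q(x)$. □

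**Corollary 1.** *The bound $2^{\Omega(p)}$ also holds in the following two cases, without any sign condition.*

*(a) The size of a linear program, with $x$ on the right-hand side, whose value is nonincreasing on $[0,1]^p$ and is at most $0$ at binary $x$ exactly when $\mathcal Q(x)=0$.*

*(b) The number of inequalities in $(x,y)$, valid for all binary $x$ and all $y$ feasible in (1), that must be added to the linear relaxation of (1) to make its value positive at every binary $x$ with $\mathcal Q(x)>0$.*

*Proof.* For (a), replace $x$ by new variables $x'$ with $0\le x'\le x$. The value is unchanged, and the program is now monotone.

For (b), write each inequality in the form $\alpha^Ty+\psi^Tx\ge\beta$, and substitute $1$ for $x_j$ whenever $\psi_j<0$. The result is still valid, because opening a facility preserves feasibility of $y$. It is also at least as strong for $x\le\mathbf 1$. In both cases Theorem 1 applies. □

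### 4.2 Two-term cuts

*Proof of Theorem 2.* Add binary first-stage variables $t_{i\rho}$ for $(i,\rho)\in E\times\Sigma$. For each facility $j=(v,\tau)$, and each $o\in\{0,1\}^{\delta(v)}$ whose signs $(-1)^{o_i}$ violate $v$, impose

$$x_j\le\sum_{i:\,o_i=0}t_{i\tau_i}+\sum_{i:\,o_i=1}(1-t_{i\tau_i}).$$

The first stage is feasible with $x=0$. A feasible point with $\mathcal Q(x)=0$ would yield a sign vector violating no vertex. So the optimal value is at least $1$.

Put $t^\xi_{i,(q,w)}=\langle w,\xi_i(q)\rangle\in\{0,1\}$, and let $y^\pi$ be the zero-cost solution of (1) at $x^\pi$. Consider the points

$$\zeta(\pi,\xi)=(x^\xi,t^\xi,y^\pi).$$

They obey all binary and semi-continuity restrictions. For any linear inequality, the pairs $(\pi,\xi)$ whose point violates it form a triangle. Among the initial inequalities, only $y_{j\kappa}\le x_j$ can be violated. By (13), all the initial triangles have type (A).

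A sum of two inequalities is violated only where one of them is violated. Thus a nonnegative combination of $K$ available inequalities can be built with at most $K$ triangles of type (B).

Now consider a two-term cut. For each term, Farkas' lemma gives a nonnegative combination of available inequalities that, together with the term, implies the cut. This also holds when the term is infeasible for the current system. Each point $\zeta(\pi,\xi)$ satisfies one of the two terms. So the triangle of the cut is contained in the union of the triangles of the two combinations.

Suppose that the relaxation has positive value after $S$ cuts. Then a final nonnegative combination bounds the objective from below by a positive number. Every $\zeta(\pi,\xi)$ violates it, since $y^\pi$ has cost zero. We have used $O((S+p)^2)$ triangles, and Theorem 5 gives $S\ge2^{\gamma p}$ for large $n$. □

**Remark 2.** Branching on the $O(p)$ two-term disjunctions of this instance solves it with $2^{O(p)}$ nodes. These disjunctions are facial, and Theorem 2 is likewise tight: such a tree can be converted into a derivation with as many cuts, by the lifting argument for faces in Dash (2005).

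Theorem 2 applies in particular to Algorithm 2 of Bansal and Mehrotra (2019), with any tolerance below one, when the cuts used to solve master problems are counted. To see this, substitute $\sum_\kappa y^0_\kappa$ for the master's recourse variable. Optimality cuts become nonnegative combinations of available inequalities, and the remaining cuts are two-term cuts.

### 4.3 A polynomial-time computable function

*Proof of Theorem 3.* As in Göös et al. (2019), we use solvability of equations over $\mathbb F_2$. Let $F(x)=1$ if the system

$$\sum_{j:\ x_j=1,\ \kappa\in U_j}y_j=1\qquad\text{for all customers }\kappa$$

is solvable over $\mathbb F_2$. This function is monotone, Gaussian elimination computes it, and $F(x^\pi)=1$.

Suppose that the system has a solution at $x^\xi$, and set $y_j=0$ for closed facilities. For an edge $i$ incident with $v$, put

$$P^v_{i\rho}=\sum_{\tau:\,\tau_i=\rho}y_{(v,\tau)}.$$

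Customer $v$ gives $\sum_\rho P^v_{i\rho}=1$. For an edge $i$ from $v$ to $v'$, customer $(i,\rho)$ then gives $P^v_{i\rho}=P^{v'}_{i\rho}$.

Write $\varepsilon_v=(-1)^{o_v}$. Every open facility $(v,\tau)$ satisfies $\sum_{i\in\delta(v)}t^\xi_{i\tau_i}=o_v$ over $\mathbb F_2$. Multiply by $y_{(v,\tau)}$ and sum over all facilities. Each term $P^v_{i\rho}t^\xi_{i\rho}$ occurs twice on the left, whereas the right side is $\sum_vo_v=1$. This contradiction shows that $F(x^\xi)=0$.

The lower bound in Theorem 1 used only feasibility at the points $x^\pi$ and infeasibility at the points $x^\xi$. It therefore proves (a).

For (b), associate with each input or gate the triangle on which its value at $x^\pi$ exceeds its value at $x^\xi$. Inputs and constants have type (A), by (13). Gates have type (B), by monotonicity. The triangle of the output contains all pairs. Theorem 5 gives more than $N-p$ gates. □

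## 5. Conclusion and Future Work

For two-stage semi-continuous programs of linear size, monotone linear programming equivalents and derivations by two-term cuts can both require size $2^{\Omega(p)}$. Coefficients of unbounded magnitude do not help, and the obstruction is already present with one scenario. The same argument gives strongly exponential lower bounds for monotone linear programs and monotone circuits.

We have not determined the best constant in the exponent. It also remains to find which network structures, beyond the known inflow sets, admit compact equivalents, and whether the rescaling argument extends to conic second stages.
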